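\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Sharp Integral-Norm Bounds for KL-divergence and an Expansion in the Entropic Conditional Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large the KL-divergence can be when two densities are close in $L^r$, $1<r\le\infty$. Under a bound on a moment of order $s>1$ of the logarithm of the reference density, we give an upper bound that is asymptotically attained, constant included, provided the reference satisfies the moment bound strictly and its level sets obey a growth condition. For a standard Gaussian reference with matching mean and covariance, no higher moment is needed, and we find the exact order and constant. We then apply a two-sided bound to sums of i.i.d.\ real variables conditioned on side information. If a moment of order $k\ge2$ is finite, and the expected conditional divergence from normality is finite for one sample size, then this divergence has an expansion in powers of $1/n$ with remainder $o(n^{-(k-2)/2})$. The remainder is optimal under these assumptions. In particular, four moments give $c/n+o(1/n)$ with an explicit $c$.
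\end{abstract}
\end{frontmatter}

\section{Introduction}
For probability densities $p,q$, Pinsker's inequality reads
\[
\KL(p\|q):=\int p\ln\frac pq\ \ge\ \frac12\|p-q\|_1^2 .
\]
A bound in the other direction needs more information. Sason \cite{Sason} and Binette \cite{Binette} assume bounds on the ratio $p/q$, and Kaji \cite{Kaji} characterizes, through the tail of this ratio, when the squared Hellinger distance controls the divergence. Yao and Liu (2024) use a second integral norm instead.

\begin{lemma}[{\cite[Theorem 2.1]{YL}}]\label{YL1}
Let $p,q$ be densities on $\R$ with $0<q\le C_q$. For $A>0$ and $s>1$, put $\beta:=\int_{|x|\ge A}q+\|p-q\|_1$. Then
\[
\KL(p\|q)\le\Big(\int p|\ln q|^s\Big)^{1/s}\beta^{1-1/s}+(1+|\ln C_q|)\beta+\Big(1+\sup_{[-A,A]}q^{-1}\Big)\|p-q\|_2^2 .
\]
\end{lemma}
This is the form given by their proof; a plus sign is missing from the printed statement.

Let $\phi$ be the standard Gaussian density. Let $D(X)$ be the divergence of $X$ from the Gaussian law with the same mean and covariance, with $D(X)=\infty$ if $X$ has no density. For a standardized real $X$ with a moment of order $s>2$, \cite[Corollary 2.6]{YL} bounds $D(X)$ by a multiple of $(\delta\sqrt{\ln(1/\delta)})^{1-2/s}$, where $\delta=\|p-\phi\|_\infty\le1/2$. For the $L^2$ norm, Bobkov and Marsiglietti had proved an almost linear bound.

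\begin{lemma}[{\cite[Proposition 2.1]{BM}}]\label{BM1}
If $p$ is a density on $\R^d$ with $\int|x|^2p=d$ and $\delta=\|p-\phi\|_2\le1/e$, then $\KL(p\|\phi)\le c_d\,\delta\ln^{(d+4)/4}(1/\delta)$.
\end{lemma}

The bounds of \cite{YL} are applied there to the entropic conditional central limit theorem. Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, with $X$ real, and write
\begin{equation}\label{Dn}
S_n=\frac{X_1+\dots+X_n}{\sqrt n},\qquad \bm Y_n=(Y_1,\dots,Y_n),\qquad \D_n=\E D(S_n|\bm Y_n).
\end{equation}
Here $D(S_n|\bm Y_n)$ is the value of $D$ at the conditional law. We use the same convention for the variance and the Fisher information $J$.

\begin{lemma}[{\cite[Theorem 3.3]{YL}}]\label{YL2}
Suppose that $(X|Y)$ has an absolutely continuous density almost surely, $\E|X|^k<\infty$, $\E J^u(X|Y)<\infty$, where $k>6$, $u>3$ and $\alpha:=6/k+3/u<1$. Then $\D_n=O(n^{-\frac{1-\alpha}{4+\alpha}+\epsilon})$ for every $\epsilon>0$.
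\end{lemma}

Our results are arranged as follows. In Section \ref{s2}, Theorem \ref{general} improves each term of Lemma \ref{YL1} and removes its assumptions on $q$. Theorem \ref{modulus} gives the asymptotically largest divergence in a small $L^r$ ball, under a moment constraint and a growth condition on the level sets of $q$. Theorem \ref{gauss} does the same for a Gaussian reference with fixed mean and covariance. It replaces the power $1-2/s$ above by $1$, up to an exact logarithmic factor, and supplies the best asymptotic constant in Lemma \ref{BM1}.

In Section \ref{s3} we assume only that $\E|X-\E(X|Y)|^k<\infty$ for some real $k\ge2$ and that $\D_{n_0}<\infty$ for some $n_0$. Theorem \ref{main} gives
\[
\D_n=\sum_{1\le j\le(k-2)/2}\frac{c_j}{n^j}+o\big(n^{-(k-2)/2}\big),
\]
with $c_1$ and $c_2$ computed explicitly. The rate exponent in Lemma \ref{YL2} is always below $1/4$, whereas under the same hypotheses we obtain $c_1/n+c_2/n^2+o(n^{-2})$. Theorem \ref{optimal} shows that the remainder cannot be improved.

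\section{Sharp Upper Bounds for KL-divergence}\label{s2}
In this section densities are on $\R^d$. We fix $1<r\le\infty$, let $r'$ be the conjugate exponent, and read $1/(r-1)$ as $0$ if $r=\infty$. With the convention $0\cdot\infty=0$, put
\[
\psi(t)=t\ln t-t+1\ge0,\qquad\Phi(t)=t\ln(1+t),\qquad w=\ln^+(1/q).
\]
We use three elementary facts. First, if $a\ge0$, $b>0$ and $u=(a-b)^+$, then $a\ln(a/b)\le(b+u)\ln(1+u/b)$, so
\begin{equation}\label{point}
a\ln\frac ab\le u+u\ln\Big(1+\frac ub\Big)\le u+u\ln^+\frac1b+\Phi(u).
\end{equation}
Second, since $\ln(1+u)\le1+\ln^+u$, and $\ln^+u\le u^{r-1}/(r-1)$ for finite $r$,
\begin{equation}\label{Phi}
\int\Phi(u)\le\|u\|_1+\frac{\|u\|_r}{r-1}\qquad\text{if }u\ge0,\ \|u\|_r\le1.
\end{equation}
Third,
\begin{equation}\label{low}
\KL(p\|q)\ge\int u\Big(\ln\frac uq-1\Big)\qquad\text{if }0\le u\le p.
\end{equation}
Indeed, $q\psi(p/q)\ge u(\ln(u/q)-1)$. This is trivial where $u\le eq$, and elsewhere it holds because the right side increases with $u$.

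\subsection{The General Case}
\begin{theorem}\label{general}
Let $p,q$ be densities with $\int pw^s<\infty$ for some $s\ge1$. Put $u=(p-q)^+$ and $\varepsilon=\frac12\|p-q\|_1$. Then
\begin{equation}\label{g1}
\KL(p\|q)\le\Big(\int uw^s\Big)^{1/s}\varepsilon^{1-1/s}+\varepsilon+\|p-q\|_2^2 .
\end{equation}
If $\|p-q\|_r\le1$, the last term may be replaced by $\varepsilon+\|p-q\|_r/(r-1)$.
\end{theorem}
\pf The assumption forces $p=0$ a.e.\ on $\{q=0\}$. Since $\int u=\varepsilon$, \eqref{point} gives $\KL(p\|q)\le\varepsilon+\int uw+\int\Phi(u)$. Apply H\"older's inequality to $\int uw$, and use either $\Phi(u)\le u^2$ or \eqref{Phi}.
\e

Each term of \eqref{g1} is at most the corresponding term in Lemma \ref{YL1}. The power $1-1/s$ is the same, and we now show that it is the right one and find its coefficient. Define
\[
\varepsilon_r(\delta)=\sup\Big\{\int v:\ 0\le v\le q,\ \|v\|_r\le\delta\Big\},\qquad V(t)=\big|\{q\ge e^{-t}\}\big|\le e^t,
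\]
where $|\cdot|$ is Lebesgue measure. If $\|p-q\|_r\le\delta$, then $v=(q-p)^+$ is admissible. By H\"older's inequality, for $t\ge0$,
\begin{equation}\label{eps}
\tfrac12\|p-q\|_1\le\varepsilon_r(\delta)\le\delta V(t)^{1/r'}+\int_{w>t}q .
\end{equation}
Thus $\varepsilon_r(\delta)\to0$ as $\delta\to0$. Scaling $v$ shows that $\varepsilon_r(\theta\delta)\ge\theta\varepsilon_r(\delta)$ for $0<\theta<1$. In particular $\delta=O(\varepsilon_r(\delta))$.

\begin{theorem}\label{modulus}
Let $s>1$ and $M_0:=\int qw^s<M<\infty$. Let $\omega(\delta)$ be the supremum of $\KL(p\|q)$ over the densities with $\|p-q\|_r\le\delta$ and $\int pw^s\le M$. Then
\begin{equation}\label{m1}
\limsup_{\delta\to0}\frac{\omega(\delta)}{\varepsilon_r(\delta)^{1-1/s}}\le(M-M_0)^{1/s}.
\end{equation}
If in addition
\begin{equation}\label{growth}
\liminf_{t\to\infty}\frac{V(\lambda t)}{V(t)}>1\qquad\text{for every }\lambda>1,
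\end{equation}
then the ratio in \eqref{m1} converges to $(M-M_0)^{1/s}$.
\end{theorem}
\pf Let $u=(p-q)^+$ and $v=(q-p)^+$. For every $t\ge0$,
\begin{equation}\label{excess}
\int uw^s=\int(p-q)w^s+\int vw^s\le\int(p-q)w^s+t^s\varepsilon_r(\delta)+\int_{w>t}qw^s .
\end{equation}
Hence $\int uw^s\le M-M_0+o(1)$, uniformly over admissible $p$. The other terms in the $L^r$ form of Theorem \ref{general} are $O(\varepsilon_r(\delta))$, which proves \eqref{m1}.

For the lower bound fix $\theta\in(0,1)$, and set
\[
\varepsilon=\theta^2\varepsilon_r(\delta),\qquad t=\Big(\frac{M-M_0}{\varepsilon}\Big)^{1/s},\qquad N=\Big(\frac{\varepsilon}{(1-\theta)\delta}\Big)^{r'}.
\]
We have $\int_{w>y}q=o(y^{-s})$ as $y\to\infty$. Using \eqref{eps} at level $\frac12\ln(1/\delta)$ gives $\varepsilon=o(\ln^{-s}(1/\delta))$, that is, $\ln(1/\delta)=o(t)$.

Next use \eqref{eps} at level $\eta t$, for fixed $\eta>0$. The tail term is $o(\varepsilon)$, so $\varepsilon_r(\delta)\le2\delta V(\eta t)^{1/r'}$ for small $\delta$. Iterating \eqref{growth} shows that $\limsup_{t\to\infty}V(\eta t)/V(t)\to0$ as $\eta\to0$. Therefore $N=o(V(t))$. By \eqref{growth} again, the shell $\{\theta t<w\le t\}$ has measure at least $c_\theta V(t)$ with $c_\theta>0$. For small $\delta$ it thus contains a set $S$ of measure $N$.

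Since $\varepsilon_r(\theta\delta)>\varepsilon$, there is $0\le v\le q$ with $\int v=\varepsilon$ and $\|v\|_r\le\theta\delta$. Put $u=(\varepsilon/N)1_S$ and $p=q-v+u$. Then $p$ is a density, $\|u\|_r=(1-\theta)\delta$, and $\int pw^s\le M_0+\varepsilon t^s=M$. So $p$ is admissible. As $\ln(N/\varepsilon)\le C\ln(1/\delta)=o(t)$, \eqref{low} yields
\[
\KL(p\|q)\ge\varepsilon\Big(\theta t-\ln\frac N\varepsilon-1\Big)\ge(\theta-o(1))(M-M_0)^{1/s}\varepsilon^{1-1/s}.
\]
Let $\delta\to0$ and then $\theta\to1$.
\e

\begin{remark}
Condition \eqref{growth} holds for Gaussian, exponential and Student densities. On the line, $\varepsilon_r(\delta)\sim\delta(8\ln(1/\delta))^{1/(2r')}$ for $q=\phi$, while $\varepsilon_2(\delta)$ has order $\delta^{2/3}$ for the Cauchy density.
\end{remark}

The endpoint $s=1$ of Theorem \ref{general} gives a convergence criterion. For $q=\phi$ and $r=2$, compare \cite[Proposition 3.1]{BM}.

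\begin{corollary}
Suppose that $\int qw<\infty$ and that the densities $p_n$ satisfy $\|p_n-q\|_r\to0$. If $\int p_nw\to\int qw$, then $\KL(p_n\|q)\to0$. The converse holds if $\int q^\theta<\infty$ for some $\theta\in(0,1)$.
\end{corollary}
\pf The first claim follows from Theorem \ref{general} and \eqref{excess} with $s=1$. For the converse, the variational inequality $\int pf\le\KL(p\|q)+\ln\int qe^f$ with $f=(1-\theta)w1_{\{w>t\}}$ gives
\[
(1-\theta)\int_{w>t}p_nw\le\KL(p_n\|q)+\int_{w>t}q^\theta .
\]
Also $\int_{w\le t}(p_n-q)w\to0$ by \eqref{eps}. Let $n\to\infty$ and then $t\to\infty$.
\e

\subsection{The Gaussian Case}
For $q=\phi$, fixing the covariance fixes $\int pw$, and the divergence is much smaller than in Theorem \ref{modulus}. Let $\mathbb B$ be the unit ball of $\R^d$, and define
\begin{gather*}
b_{r,d}=\min_{a\in\R}\big\||x|^2-a\big\|_{L^{r'}(\mathbb B)},\\
\Omega_r(\delta)=\sup\{D(X):\ \E X=0,\ \Cov(X)=I_d,\ \|p_X-\phi\|_r\le\delta\}.
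\end{gather*}

\begin{theorem}\label{gauss}
For $d\ge1$ and $1<r\le\infty$, as $\delta\to0$,
\[
\Omega_r(\delta)\sim2^{d/(2r')}\,b_{r,d}\;\delta\,\big(\ln(1/\delta)\big)^{1+d/(2r')}.
\]
The same holds if one requires only $\E|X|^2=d$ and maximizes $\KL(p_X\|\phi)$. It also holds if one adds a constraint $\E|X|^s\le M$, where $s>2$ and $M>\int|x|^s\phi$.
\end{theorem}
\pf Let $L=\ln(1/\delta)$ and $\tau=\delta L^{-d}$. The set $I=\{\phi\ge\tau\}$ is a ball of radius $T$, where $T^2\sim2L$ and $\ln\tau\le-T^2/2$. The claimed equivalent is $\frac12b_{r,d}\,\delta T^{2+d/r'}$. Let $a\in[0,1]$ attain the minimum defining $b_{r,d}$.

\emph{Upper bound.} Put $f=p-\phi$, $u=f^+$ and $\varepsilon=\int u$. The Gaussian tail estimate and \eqref{eps} give
\[
\int_{I^c}\phi(1+|\ln\phi|)=O(\tau T^d)=O(\delta),\qquad\varepsilon=O(\delta T^{d/r'}).
\]
Since $\E|X|^2=d$, we have $\KL(p\|\phi)=\int(p\ln p-\phi\ln\phi)$. Apply \eqref{point} with $b=\phi$ on $I$, and with $b=\tau$ on $I^c$, where $(p-\tau)^+\le u$. This gives
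\begin{align*}
p\ln p-\phi\ln\phi&\le f\ln\phi+u+u\ln(1+u/\tau)&&\text{on }I,\\
p\ln p&\le-\tfrac12T^2p+u+u\ln(1+u/\tau)&&\text{on }I^c.
\end{align*}
By \eqref{Phi} applied to $u/\delta$,
\[
\int u\ln(1+u/\tau)\le\varepsilon\ln\frac\delta\tau+\delta\int\Phi(u/\delta)=O(\delta T^{d/r'}\ln L).
\]
Moreover $\int_{I^c}p\ge a\int_{I^c}f=-a\int_If$. Adding these estimates,
\[
\KL(p\|\phi)\le\frac12\int_I(aT^2-|x|^2)f+O(\delta T^{d/r'}\ln L).
\]
By H\"older's inequality and scaling, the first term is at most $\frac12b_{r,d}\,\delta T^{2+d/r'}$.

\emph{Lower bound.} Let $g$ be the positive multiple of
\[
\mathrm{sgn}(a-|x|^2)\,\big|a-|x|^2\big|^{r'-1}1_{\mathbb B}
\]
with $\|g\|_r=1$. It is bounded and radial. Minimality of $a$ gives $\int g=0$, and the equality case of H\"older's inequality gives $-\int|x|^2g=b_{r,d}$. Fix $\theta\in(0,1)$ and put
\[
f(x)=\theta\delta(\theta T)^{-d/r}g\Big(\frac{x}{\theta T}\Big),\qquad v=-\int|x|^2f=\theta\,b_{r,d}\,\delta(\theta T)^{2+d/r'}.
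\]
On the support of $f$ we have $\phi\ge\delta^{\theta^2+o(1)}$, so $\phi+f$ is a density for small $\delta$. Its second moment is $d-v$.

We restore the second moment with a little mass far away. Let $\rho$ be the uniform density on $\{R\le|x|\le2R\}$ with $R=T^{d+2}$, let $\varsigma=\int|x|^2\rho$, and set
\[
p=(1-\lambda)(\phi+f)+\lambda\rho,\qquad\lambda=\frac{v}{\varsigma-d+v}=o(\delta).
\]
This density is radial with second moment $d$, so it has mean zero and covariance $I_d$. For small $\delta$ we have $\|p-\phi\|_r\le\theta\delta+2\lambda\le\delta$. Also $\int|x|^s|p-\phi|\to0$ for every $s>0$. On the support of $\rho$ we have $|\ln(\lambda\rho)|=O(T^2)=o(\varsigma)$. Hence \eqref{low} with $u=\lambda\rho$ gives
\[
\KL(p\|\phi)\ge(1-o(1))\lambda\varsigma/2=(1-o(1))v/2 .
\]
Let $\delta\to0$ and then $\theta\to1$.
\e

\begin{remark}
On the line, $a=1/3$ for $r=2$ and $a=1/4$ for $r=\infty$. Thus
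\[
\Omega_2(\delta)\sim2^{1/4}\sqrt{8/45}\;\delta\ln^{5/4}(1/\delta),\qquad\Omega_\infty(\delta)\sim2^{-1/2}\,\delta\ln^{3/2}(1/\delta).
\]
\end{remark}

In the central limit theorem $\delta$ is typically of order $n^{-1/2}$. By Theorem \ref{gauss}, moment bounds and $\|p-\phi\|_r$ alone then cannot give the rate $1/n$. We therefore compare $p$ with a corrected function $g$. A one-sided bound of this kind, for the first Edgeworth correction, is \cite[Proposition 3.1]{BCG14}. We need a two-sided one.

\begin{lemma}\label{lip}
Let $p$ be a density on $\R$, and let $g$ be measurable with $\phi/2\le g\le2\phi$. Then
\[
\Big|\KL(p\|\phi)-\int\phi\,\psi(g/\phi)\Big|\le3\int(1+x^2)|p-g|+\int\Phi(|p-g|).
\]
\end{lemma}
\pf We have the identity $\phi\psi(p/\phi)-\phi\psi(g/\phi)=g\psi(p/g)+(p-g)\ln(g/\phi)$. By \eqref{point},
\[
0\le g\psi(p/g)\le(g-p)^++(p-g)^+\ln(2/\phi)+\Phi(|p-g|).
\]
Integrate, using $|\ln(g/\phi)|\le\ln2$ and $\ln(1/\phi)\le1+x^2/2$.
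\e

\section{Conditional Central Limit Theorem}\label{s3}
Without conditioning, Barron (1986) \cite{Barron} proved that $D(S_n)\to0$ as soon as it is finite for one $n$. Bobkov, Chistyakov and G\"otze (2013) \cite{BCG13} showed that a moment of order $k\ge2$ then gives an expansion of $D(S_n)$ in powers of $1/n$, with remainder $o((n\ln n)^{-(k-2)/2})$. In \cite{BCG14} they proved a Berry--Esseen bound for non-identical summands, with a constant that depends on $\max_iD(X_i)$.

After conditioning on $\bm Y_n$ the summands are non-identical, and neither their moments nor their divergences are uniformly bounded. Ma, Yao, Yuan and Zhang \cite{MYYZ} proved $\D_n\to0$ under a condition on the conditional Fisher information. They also derived a rate from \cite{BCG14}. As reported in \cite{YL}, that rate requires moments of order above $64$ of the conditional variance and Fisher information, which motivated Lemma \ref{YL2}.

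More recently, Ye, Yao, Yuan and Wang (2026) \cite{YYYW} obtained $\D_n\to0$, without a rate, for absolutely continuous conditional laws with $\E\V(X|Y)<\infty$ and finite expected conditional entropy of some $S_{n_0}$. The case $k=2$ of Theorem \ref{main} is essentially this conclusion. Our contribution concerns $k>2$.

We first prove an expansion for independent summands that asks for regularity of only some of them, and whose error is additive over the summands. Such an expansion can be averaged over $\bm Y_n$ with no loss of moments.

\subsection{Local Limit Theorem}
\begin{definition}
For $K\ge1$, a centered real random variable $Z$ is $K$-regular if $K^{-1}\le\V(Z)\le K$ and $D(Z)\le K$.
\end{definition}

Splitting off a bounded part of a density is a classical device, and the Fourier estimate below is a weak form of an inequality of Statulevi\v cius; see \cite{BCG13,BCG14} for both. A proof is included in \ref{A1}.

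\begin{lemma}\label{split}
\begin{enumerate}
\item There is $K_1=K_1(K)$ such that the density $f$ of a $K$-regular variable satisfies $\int\Phi(f)\le K_1$ and $f=\frac12\rho+\frac12\nu$. Here $\rho,\nu$ are densities, and $\rho$ is bounded by $K_1$ and supported in $[-K_1,K_1]$.
\item If a density $\rho$ is bounded by $A$ and supported in $[-A,A]$, its characteristic function satisfies $|\hat\rho(t)|\le1-c(A)\min(1,t^2)$, with $c(A)>0$.
\end{enumerate}
\end{lemma}

Fix an integer $m\ge2$. For $\gamma=(\gamma_3,\dots,\gamma_m)$ let $P_\gamma(z)=\sum_{j=3}^m\gamma_jz^j/j!$. Define $Q_\gamma(x)$ by expanding $\sum_{l=1}^{m-2}P_\gamma(z)^l/l!$ and replacing each $z^j$ by the Hermite polynomial $\He_j(x)$. Empty sums are zero. The Edgeworth function $g_\gamma=\phi(1+Q_\gamma)$ then satisfies
\[
F_\gamma(z):=\int e^{zx}g_\gamma(x)\,dx=e^{z^2/2}\sum_{l=0}^{m-2}\frac{P_\gamma(z)^l}{l!}.
\]
We measure the error by a truncated Lyapunov ratio, as in classical bounds for distribution functions \cite{Petrov}.

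\begin{theorem}\label{llt}
Let $Z_1,\dots,Z_n$ be independent and centered, with finite $m$-th moments, and let $B=\sum_i\V(Z_i)$. Suppose that $Z_1,\dots,Z_N$ are $K$-regular, where $N\ge1$ and $B\le KN$. Put
\[
\xi_i=\frac{Z_i}{\sqrt B},\qquad W=\sum_{i=1}^n\xi_i,\qquad\Lambda=\sum_{i=1}^n\E\big[|\xi_i|^m\min(1,|\xi_i|)\big].
\]
Let $p$ be the density and $\gamma_j$ the $j$-th cumulant of $W$. There are $c_0,C>0$, depending only on $m$ and $K$, such that if $\Lambda\le c_0$, then
\begin{equation}\label{l1}
|\gamma_j|\le C\Lambda^{\frac{j-2}{m-1}}\quad(3\le j\le m),\qquad\int(1+x^2)|p-g_\gamma|\le C\Lambda,
\end{equation}
and $p=p^1+p^0$ with nonnegative functions satisfying
\begin{equation}\label{l2}
p^1\le C,\qquad\int\Phi(p^0)\le C\Lambda .
\end{equation}
\end{theorem}
\pf Constants depend only on $m,K$. Put $\lambda=\Lambda^{1/(m-1)}$. For $i\le N$, take $\rho_i,\nu_i$ from Lemma \ref{split}. Then $\P(|Z_i|\ge1/(4K_1))\ge1/4$, and $N/K\le B\le KN$. Hence $\Lambda\ge cN^{(1-m)/2}$. By taking $c_0$ small we may therefore assume that $\lambda$ is small and $N$ is large. Every term of the form $N^Ce^{-cN}$ is $O(\Lambda)$.

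\emph{Step 1: truncation.} Let $\zeta_i=\xi_i1_{\{|\xi_i|\le1\}}$ and $\widetilde W=\sum_i\zeta_i$. Note that $\sum_i|\E\zeta_i|\le\Lambda$. If $|f(x)|\le1+x^2$, then by independence
\begin{equation}\label{trunc}
\begin{aligned}
|\E f(W)-\E f(\widetilde W)|&\le\sum_i\E\big[(2+W^2+\widetilde W^2)1_{\{|\xi_i|>1\}}\big]\\
&\le C\sum_i\E\big[\xi_i^21_{\{|\xi_i|>1\}}\big]\le C\Lambda .
\end{aligned}
\end{equation}
The moments of $\xi_i$ and $\zeta_i$ of order at most $m$ are bounded by $2$ in absolute value, and they differ by at most $\E[|\xi_i|^m1_{\{|\xi_i|>1\}}]$. Cumulants are additive and are polynomials in the moments. So the cumulants $\tilde\gamma_j$ of $\widetilde W$ satisfy $|\tilde\gamma_j-\gamma_j|\le C\Lambda$ for $1\le j\le m$, where $\gamma_1=0$ and $\gamma_2=1$. H\"older's inequality between the orders $2$ and $m+1$ gives
\begin{equation}\label{lyap}
\sum_i\E|\zeta_i|^j\le\lambda^{j-2},\qquad2\le j\le m+1.
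\end{equation}
The first part of \eqref{l1} follows.

\emph{Step 2: low frequencies.} Put $F_i(z)=\E e^{z\zeta_i}$ and $F=\prod_iF_i$. From now on $z=a+\mathrm it$ with $a=\pm1$.

Suppose $|t|\le\lambda^{-1/4}$, so that $\lambda|z|^3\le1$. On the segment $[0,z]$, \eqref{lyap} gives $|F_i-1|\le e|z|\lambda^{1/3}\le1/2$. We also have $|F_i^{(j)}|\le e\E|\zeta_i|^j$ there. By Lyapunov's inequality, $|(\ln F_i)^{(m+1)}|\le C\E|\zeta_i|^{m+1}$ on this segment. Taylor's formula and Step 1 yield
\[
\sum_i\ln F_i(z)=z^2/2+P_\gamma(z)+O(\Lambda|z|^{m+1}).
\]
Here $|P_\gamma(z)|\le C\lambda|z|^3$ and $\Lambda|z|^{m+1}\le(\lambda|z|^3)^{m-1}\le1$. Exponentiating, we get
\begin{equation}\label{lowfreq}
|F(z)-F_\gamma(z)|\le C\Lambda|z|^{3(m-1)}e^{-t^2/2},\qquad|t|\le\lambda^{-1/4}.
\end{equation}

\emph{Step 3: the other frequencies.} Since $F_i(a)\le1+|\E\zeta_i|+\E\zeta_i^2$, every subproduct of the $F_i(a)$ is at most $e^2$. As $B\ge K_1^2$, truncation does not affect the components $\rho_i$. For $i\le N$ we can therefore write $F_i=R_i+T_i$, where
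\[
R_i(z)=\frac12\int e^{zx/\sqrt B}\rho_i(x)\,dx
\]
and $T_i$ is the transform of a positive measure. We have $R_i(a)\ge F_i(a)/(2e^2)$. Apply Lemma \ref{split}(2) to the density proportional to $e^{ax/\sqrt B}\rho_i(x)$, which is bounded by $e^2K_1$. We obtain
\begin{equation}\label{decay}
|F_i(z)|\le F_i(a)e^{-c\min(1,t^2/B)},\qquad|T_i(z)|\le T_i(a)\le e^{-c}F_i(a).
\end{equation}

Let $\mu^0$ be the positive measure with transform $F^0=\prod_{i\le N}T_i\prod_{i>N}F_i$. Then $|F^0(z)|\le F^0(a)\le Ce^{-cN}$, and so $\int(1+x^2)\,d\mu^0\le C\Lambda$. The identity
\begin{equation}\label{tele}
F-F^0=\sum_{i\le N}R_i\prod_{j<i}T_j\prod_{j>i}F_j
\end{equation}
shows that the law of $\widetilde W$ minus $\mu^0$ has a bounded, compactly supported density $\tilde p$.

We estimate $F-F^0-F_\gamma$ in $L^2(dt)$. For $\lambda^{-1/4}<|t|\le\sqrt B$, \eqref{decay} gives $|F|+|F_\gamma|\le Ce^{-2ct^2}\le C\Lambda e^{-ct^2}$. With \eqref{lowfreq} and the bound on $F^0$, the norm over $|t|\le\sqrt B$ is $O(\Lambda)$.

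For $|t|>\sqrt B$, \eqref{decay} and \eqref{tele} give $|F-F^0|\le Ce^{-cN}\sum_{i\le N}|R_i|$. By Plancherel's theorem, $\int|R_i(a+\mathrm it)|^2dt\le C\sqrt B$. The norm of $F_\gamma$ on this range is at most $Ce^{-cN}$. Hence this range also contributes $O(\Lambda)$.

Plancherel's theorem now gives $\|e^{ax}(\tilde p-g_\gamma)\|_2\le C\Lambda$ for $a=\pm1$. By the Cauchy--Schwarz inequality, $\int(1+x^2)|\tilde p-g_\gamma|\le C\Lambda$. Together with \eqref{trunc} and the bound on $\mu^0$, this proves \eqref{l1}.

\emph{Step 4: large values of $p$.} Generate $Z_1,\dots,Z_{N-1}$ by tossing independent fair coins to choose between $\rho_i$ and $\nu_i$. Let $p^1$ be the contribution to $p$ of the outcomes with at least $N/4$ choices of $\rho_i$, and let $p^0=p-p^1$.

Given such an outcome, the characteristic function of $W$ is bounded by a product of at least $N/4$ factors $|\hat\rho_i(t/\sqrt B)|$. This product is at most $e^{-ct^2}$ for $|t|\le\sqrt B$. Its integral over $|t|>\sqrt B$ is at most $C\sqrt Be^{-cN}$, by Plancherel's theorem for two factors and Lemma \ref{split}(2) for the rest. Fourier inversion gives $p^1\le C$.

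The remaining outcomes have probability $\pi_0\le Ce^{-cN}$. The function $p^0/\pi_0$ is the convolution of the density $f_{\xi_N}$ of $\xi_N$ with a probability measure. Since $\Phi$ is convex and $\Phi(0)=0$,
\[
\int\Phi(p^0)\le\pi_0\int\Phi(f_{\xi_N})\le\pi_0(K_1+\ln\sqrt B)\le C\Lambda .
\]
This proves \eqref{l2}.
\e

\subsection{Expansion of $\E D(S_n|\bm Y_n)$}
We begin with the unconditional statement. Fix a smooth, compactly supported function $\chi$ with $|\chi|\le1/2$ and $\chi(t)=t$ for $|t|\le1/4$. Define
\[
H(\gamma)=\int\phi\;\psi\big(1+\chi(Q_\gamma)\big).
\]
For $m=2$ this is $0$. The function $H$ is bounded, and it is $C^\infty$ by dominated convergence. Replacing each $\gamma_j$ by $(-1)^j\gamma_j$ turns $Q_\gamma(x)$ into $Q_\gamma(-x)$, and so leaves $H$ unchanged. Orthogonality of the Hermite polynomials gives
\begin{equation}\label{quad}
H(\gamma)=\sum_{j=3}^m\frac{\gamma_j^2}{2\,j!}+O(|\gamma|^3),\qquad\gamma\to0.
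\end{equation}

\begin{theorem}\label{indep}
In the setting of Theorem \ref{llt}, with no restriction on the size of $\Lambda$,
\[
|D(W)-H(\gamma)|\le C(m,K)\,\Lambda .
\]
\end{theorem}
\pf Let $h$ denote differential entropy. The entropy power inequality \cite{CT} gives $e^{2h(\sum_iZ_i)}\ge\sum_{i\le N}e^{2h(Z_i)}\ge2\pi e\,Ne^{-2K}/K$. Hence, whether or not $B\le KN$,
\begin{equation}\label{epi}
D(W)\le K+\tfrac12\ln(KB/N).
\end{equation}
As $H$ is bounded, this settles the case $\Lambda>c_0$.

For $\Lambda\le c_0$, put $g=\phi(1+\chi(Q_\gamma))$. We have $|\chi(t)-t|\le C|t|^{m-1}$, and \eqref{l1} gives $|Q_\gamma(x)|\le C\Lambda^{1/(m-1)}(1+|x|)^C$. Thus $\int(1+x^2)|g-g_\gamma|\le C\Lambda$, and so $\int(1+x^2)|p-g|\le C\Lambda$. By \eqref{l2}, $|p-g|\le C'+p^0$ for a constant $C'$. Treating $p^0\le C'$ and $p^0>C'$ separately gives
\[
\Phi(|p-g|)\le C|p-g|+4\Phi(p^0).
\]
Lemma \ref{lip} and \eqref{l2} finish the proof.
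\e

We return to \eqref{Dn}. The variable $Y$ may take values in any measurable space. Put $\sigma^2=\E\V(X|Y)$. Let $\kappa_j=\kappa_j(Y)$ be the $j$-th cumulant of the conditional law of $X/\sigma$ given $Y$, and let $\bar\kappa_j=\E\kappa_j$.

\begin{theorem}\label{main}
Let $k\ge2$ be real, and assume the following.
\begin{enumerate}
\item $\E|X-\E(X|Y)|^k<\infty$.
\item $\D_{n_0}<\infty$ for some $n_0\ge1$.
\end{enumerate}
Then $\sigma>0$ and
\begin{equation}\label{exp}
\D_n=\sum_{1\le j\le(k-2)/2}\frac{c_j}{n^j}+o\big(n^{-(k-2)/2}\big),
\end{equation}
where each $c_j$ is a polynomial in mixed moments of the conditional cumulants. For $k\ge4$ we have $c_1=\bar\kappa_3^2/12$. For $k\ge6$,
\begin{equation}\label{c2}
c_2=\frac{\bar\kappa_4^2-6\bar\kappa_3^2\bar\kappa_4+7\bar\kappa_3^4}{48}+\frac{\V(\kappa_3)}{12}-\frac{\bar\kappa_3\Cov(\kappa_2,\kappa_3)}{2}+\frac{\bar\kappa_3^2\V(\kappa_2)}{2}.
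\end{equation}
\end{theorem}
\pf Condition 2 excludes $\sigma=0$. By affine invariance of $D$ we may assume $\E(X|Y)=0$ and $\sigma=1$. Put $m=\lfloor k\rfloor$ and $\eta_n=n^{-(k-2)/2}$. Constants may now depend on the law of $(X,Y)$. Given $\bm Y_n$, the $X_i$ are independent. Their sum has variance $B=\sum_i\kappa_2(Y_i)$ and, when $B>0$, standardized cumulants $\gamma_j=B^{-j/2}\sum_i\kappa_j(Y_i)$.

\emph{Step 1: moments of the random cumulants.} Let $b=b(Y)=1+\E(|X|^k|Y)^{1/k}$, so that $\E b^k<\infty$. Put $\Gamma_2=\kappa_2-1$ and $\Gamma_j=\kappa_j$ for $3\le j\le m$. Then $|\Gamma_j|\le Cb^j$. Define $U=(U_2,\dots,U_m)$ by
\[
U_j=n^{-j/2}\sum_{i=1}^n\Gamma_j(Y_i)1_{\{b(Y_i)\le\sqrt n\}}.
\]
By dominated convergence,
\begin{equation}\label{tails}
\begin{aligned}
\E\big[b^\nu1_{\{b>\sqrt n\}}\big]&=o(n^{(\nu-k)/2})&&(0\le\nu\le k),\\
\E\big[b^\nu1_{\{b\le\sqrt n\}}\big]&=o(n^{(\nu-k)/2})&&(\nu>k).
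\end{aligned}
\end{equation}

Fix indices $j_1,\dots,j_l\in\{2,\dots,m\}$. For a nonempty $\beta\subset\{1,\dots,l\}$ let $\nu_\beta=\sum_{i\in\beta}j_i$. Let $C_\beta$ be the joint cumulant of $(\Gamma_{j_i})_{i\in\beta}$ if $\nu_\beta\le k$, and let $C_\beta=0$ otherwise. By independence, the joint cumulant of $(U_{j_i})_{i\in\beta}$ is $n^{1-\nu_\beta/2}$ times that of $(\Gamma_{j_i}1_{\{b\le\sqrt n\}})_{i\in\beta}$.

The latter equals $C_\beta+o(n^{(\nu_\beta-k)/2})$. For $\nu_\beta\le k$ this follows from the first line of \eqref{tails}. For $\nu_\beta>k$ it follows from the second line, since H\"older's inequality bounds every product of moments in the cumulant by $C\,\E[b^{\nu_\beta}1_{\{b\le\sqrt n\}}]$. The moment--cumulant formula now gives
\begin{equation}\label{mom}
\E[U_{j_1}\cdots U_{j_l}]=\sum_\pi\prod_{\beta\in\pi}n^{1-\nu_\beta/2}C_\beta+o(\eta_n),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,l\}$.

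Give $U_2$ weight $1$, and give $U_j$ weight $j-2$ for $j\ge3$. A block $\beta$ with $C_\beta\neq0$ has total weight at most $\nu_\beta-2$. For singletons this holds because $\E\Gamma_2=0$. For larger blocks it holds because the weight of $U_j$ is at most $j-1$. Therefore
\begin{equation}\label{weight}
\text{a monomial in $U$ of weight $\omega$ has mean }O(n^{-\omega/2})+o(\eta_n).
\end{equation}
In particular $\E|U|^{2m}=o(\eta_n)$.

Write $B/n-1=U_2+R_n$. By \eqref{tails}, $\E|R_n|=o(\eta_n)$. Let $A_n=\{|B/n-1|\le1/2\}$. On $A_n^c$ we have $\max(|U_2|,|R_n|)>1/4$, and hence $1+B/n\le C(|U_2|^{2m}+|R_n|)$. Using also \eqref{tails} with $\nu=0$, we get
\begin{equation}\label{bad}
\E\big[(1+B/n)1_{A_n^c}\big]=o(\eta_n),\qquad\P\Big(\max_{i\le n}b(Y_i)>\sqrt n\Big)=o(\eta_n).
\end{equation}

\emph{Step 2: regular blocks.} Divide $\{1,\dots,n\}$ into $\ell=\lfloor n/n_0\rfloor$ consecutive full blocks of length $n_0$ and a shorter, possibly empty, last block. Let $Z_1,\dots,Z_{\ell+1}$ be the block sums of the $X_i$. By condition 2, there is $K\ge12n_0$ such that the conditional law of $Z_1$ is $K$-regular with probability at least $1/2$. Let $E_n$ be the event that at least $\ell/4$ full blocks are $K$-regular. By Hoeffding's inequality, $\P(E_n^c)\le Ce^{-cn}$.

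To bound the divergence on $E_n^c$, cover $\{1,\dots,n\}$ by $\ell+1$ sets $I$ of size $n_0$: the full blocks and the last $n_0$ indices. Let $D_I$ be the conditional divergence of $\sum_{i\in I}X_i$. One of these sums has conditional variance at least $B/(\ell+1)$. Adding independent summands does not decrease entropy, so
\[
D(S_n|\bm Y_n)\le\tfrac12\ln(\ell+1)+\sum_ID_I .
\]
Each $I$ meets only one full block. On $E_n^c$, fewer than $\ell/4$ of the other $\ell-1$ full blocks are regular. That event is independent of $D_I$ and has probability at most $Ce^{-cn}$. Thus
\begin{equation}\label{irr}
\E\big[D(S_n|\bm Y_n)1_{E_n^c}\big]\le Cn(1+\D_{n_0})e^{-cn}.
\end{equation}

On $E_n\setminus A_n$, \eqref{epi} gives $D(S_n|\bm Y_n)\le C(1+B/n)$. By \eqref{bad}, this event contributes $o(\eta_n)$.

On $E_n\cap A_n$, the number $N$ of regular blocks satisfies $B\le3n/2\le12n_0N\le KN$. So Theorem \ref{indep} applies conditionally to the block sums. Its error satisfies
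\[
\E[\Lambda1_{A_n}]\le Cn^{-k/2}\sum_{i=1}^{\ell+1}\E\Big[|Z_i|^k\min\Big\{\Big|\frac{Z_i}{\sqrt n}\Big|^{m-k},\Big|\frac{Z_i}{\sqrt n}\Big|^{m+1-k}\Big\}\Big]=o(\eta_n).
\]
Indeed, the minimum is at most $1$ and tends to $0$, and the block sums have at most $n_0+1$ possible laws. Since $H$ is bounded, combining these estimates with \eqref{irr} gives
\begin{equation}\label{red}
\D_n=\E[H(\gamma)1_{A_n}]+o(\eta_n).
\end{equation}

\emph{Step 3: averaging.} Take a smooth $\vartheta$ with compact support in $(-1,1)$ and $\vartheta=1$ on $[-1/2,1/2]$. Set
\[
\Psi(u_2,\dots,u_m)=\vartheta(u_2)\,H\Big(\big(u_j(1+u_2)^{-j/2}\big)_{3\le j\le m}\Big),
\]
extended by zero for $|u_2|\ge1$. This function is smooth and bounded. Outside the two exceptional events in \eqref{bad}, $H(\gamma)=\Psi(U)$.

Let $\Pi$ be the Taylor polynomial of $\Psi$ at $0$ of degree $2m-1$. Then $|\Psi(u)-\Pi(u)|\le C|u|^{2m}$ for all $u$. Hence \eqref{red} and Step 1 give
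\begin{equation}\label{poly}
\D_n=\E\,\Pi(U)+o(\eta_n).
\end{equation}
The polynomial $\Pi$ has no constant term. By the symmetry of $H$, each of its monomials $u_{j_1}\cdots u_{j_l}$ has $j_1+\dots+j_l$ even. Every nonzero product in \eqref{mom} is then a constant times a negative integer power of $n$. Collecting these powers, and discarding those that are $o(\eta_n)$, proves \eqref{exp}.

\emph{Step 4: the first coefficients.} By \eqref{quad}, the only term of $\Pi$ of weight at most $2$ is $u_3^2/12$. For $k\ge4$, \eqref{mom} and \eqref{weight} therefore give $c_1=\bar\kappa_3^2/12$.

Let $k\ge6$. By the computation in \ref{A2}, the terms of $\Pi$ of weight at most $4$ are
\[
\frac{u_3^2}{12}(1-3u_2+6u_2^2)+\frac{u_4^2-6u_3^2u_4+7u_3^4}{48}.
\]
The other terms have mean $o(n^{-2})$. Up to $o(n^{-2})$, \eqref{mom} gives
\begin{align*}
\E U_3^2&=\frac{\bar\kappa_3^2}n+\frac{\V(\kappa_3)}{n^2},&\E U_4^2&=\frac{\bar\kappa_4^2}{n^2},\\
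\E U_3^2U_2&=\frac{2\bar\kappa_3\Cov(\kappa_2,\kappa_3)}{n^2},&\E U_3^2U_4&=\frac{\bar\kappa_3^2\bar\kappa_4}{n^2},\\
\E U_3^2U_2^2&=\frac{\bar\kappa_3^2\V(\kappa_2)}{n^2},&\E U_3^4&=\frac{\bar\kappa_3^4}{n^2}.
\end{align*}
Substitution yields \eqref{c2}.
\e

\begin{remark}
Condition 2 is necessary for $\D_n\to0$. It follows from the hypotheses of Lemma \ref{YL2}, because $D(X|Y)\le\frac12\ln(\V(X|Y)J(X|Y))$; see \cite{YL}. With $k=5/2$, Theorem \ref{main} already gives $o(n^{-1/4})$.
\end{remark}

When enough moments exist, the first conditional cumulant of order at least three that is not identically zero determines the exact order.

\begin{corollary}\label{order}
Under the assumptions of Theorem \ref{main}, let $j\ge3$ and suppose that $\kappa_i=0$ almost surely for $3\le i<j$.
\begin{enumerate}
\item If $k\ge2j-2$, then $n^{j-2}\D_n\to\bar\kappa_j^2/(2\,j!)$.
\item If $k\ge2j$ and $\bar\kappa_j=0$, then
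\[
n^{j-1}\D_n\to\frac{\E\kappa_j^2}{2\,j!}+\frac{\bar\kappa_{j+1}^2}{2\,(j+1)!}.
\]
\end{enumerate}
\end{corollary}
\pf Here $U_i=0$ for $3\le i<j$. By \eqref{quad}, every remaining monomial of $\Pi$ has degree at least two in $u_j,\dots,u_m$. The one of least weight is $u_j^2/(2\,j!)$. So \eqref{mom}, \eqref{weight} and \eqref{poly} give the first claim.

If $\bar\kappa_j=0$, the proof of \eqref{weight} remains valid when $U_j$ is given weight $j-1$. The terms of least weight are then $u_j^2/(2\,j!)$ and $u_{j+1}^2/(2(j+1)!)$, and \eqref{mom} gives the second claim.
\e

For example, with six moments, a conditional third cumulant that has mean zero but is not identically zero gives the exact order $n^{-2}$. We finally show that the remainder in \eqref{exp} is optimal, even when the conditional Fisher information is bounded.

\begin{theorem}\label{optimal}
Let $k\ge2$, and let $a_n>0$ tend to $0$. There is a pair $(X,Y)$ with $\E|X|^k<\infty$, $J(X|Y)\le1$ and $\D_1<\infty$, for which all the coefficients in \eqref{exp} vanish and
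\[
\limsup_{n\to\infty}\frac{\D_n}{a_n\,n^{-(k-2)/2}}=\infty .
\]
\end{theorem}
\pf Let $m=\lfloor k\rfloor$, and let $Z$ have the Gauss--Hermite quadrature law with $2m$ nodes. It is symmetric, takes finitely many nonzero values, and has the same first $m$ moments as a standard Gaussian $G$. Its characteristic function is a finite sum of cosines with nonzero frequencies. This function has mean value zero, so it vanishes at some $t_0>0$.

Choose $n_1<n_2<\cdots$ with $a_{n_l}\le4^{-l}$. Let $\P(Y=\sqrt{n_l})=2^{-l}n_l^{-k/2}$, with the remaining mass at $0$. Then $\E Y^2\le\E Y^k=1$. Take $G,Y,Z$ independent and put $X=G+YZ$. We have $J(X|Y)\le J(G)=1$ and $\D_1\le\frac12\E\ln(1+Y^2)<\infty$. Also $\kappa_3=\dots=\kappa_m=0$, so $\Pi(U)=0$ and the coefficients vanish.

For $i\le n$, consider the event that $Y_i\ge\sqrt n$, that $Y_j<\sqrt n$ for all $j\ne i$, and that $\sum_{j\ne i}Y_j^2\le4n$. These $n$ events are disjoint. By Markov's inequality and $n\P(Y\ge\sqrt n)\to0$, each has probability at least $\frac12\P(Y\ge\sqrt n)$ for large $n$.

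On the $i$-th event, the conditional variance $B=n+\sum_jY_j^2$ of $\sum_jX_j$ is at most $6Y_i^2$. The conditional characteristic function of the standardized sum vanishes at $t_0\sqrt B/Y_i\le\sqrt6\,t_0$. Its density is therefore at $L^1$ distance at least $e^{-3t_0^2}$ from $\phi$. By Pinsker's inequality,
\[
\D_n\ge\tfrac14e^{-6t_0^2}\,n\,\P(Y\ge\sqrt n).
\]
At $n=n_l$, the ratio in the statement is at least $\frac14e^{-6t_0^2}2^l$.
\e

\begin{remark}
By Theorem \ref{optimal}, no moment of order $k<4$ guarantees $\D_n=O(1/n)$. The theorem also shows that, for $k>2$, the logarithmic gain in the unconditional remainder of \cite{BCG13} fails for general side information. When $Y$ is constant, that result remains sharper than \eqref{exp} by this logarithmic factor, and the last three terms of \eqref{c2} vanish.
\end{remark}

\appendix
\section{Proof of Lemma \ref{split}}\label{A1}
Let $Z$ be $K$-regular, with density $f$ and variance $v$. Since $\phi\le1$ and $t\ln(1+t)\le t\ln t+1$,
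\[
\int\Phi(f)\le\int f\ln(1+f/\phi)\le\KL(f\|\phi)+1=D(Z)+\tfrac12(v-1-\ln v)+1 .
\]
The right side is bounded in terms of $K$. By Markov's inequality there is $A=A(K)$ such that the set $\{x:|x|\le A,\ f(x)\le A\}$ has $f$-mass at least $1/2$. Let $\rho$ be the normalized restriction of $f$ to this set, and let $\nu=2f-\rho\ge0$. This proves the first part.

For the second part, let $t\neq0$ and choose $\alpha$ with $|\hat\rho(t)|=\int\cos(tx-\alpha)\rho(x)\,dx$. For $0<\eta\le1$, the points $x\in[-A,A]$ with $\mathrm{dist}(tx-\alpha,2\pi\mathbb Z)<\eta$ form a set of measure at most $C(A)\eta/\min(1,|t|)$. Take $\eta$ to be a sufficiently small multiple of $\min(1,|t|)$, depending only on $A$. Then this set has $\rho$-mass at most $1/2$. Outside it, $1-\cos(tx-\alpha)\ge\eta^2/3$. Hence $1-|\hat\rho(t)|\ge\eta^2/6$.
\e

\section{The Taylor Coefficients of $H$}\label{A2}
Let $m\ge6$ and give $\gamma_j$ weight $j-2$. Since $\chi$ is the identity near $0$, the Taylor series of $H$ at $0$ is obtained by inserting $Q_\gamma$ into
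\[
\psi(1+t)=t^2/2-t^3/6+t^4/12-\cdots
\]
and integrating each coefficient against $\phi$. The parts of $Q_\gamma$ of weights $1$ and $2$ are
\[
Q_1=\frac{\gamma_3}{6}\He_3,\qquad Q_2=\frac{\gamma_4}{24}\He_4+\frac{\gamma_3^2}{72}\He_6 .
\]
The part of weight $3$ is a combination of $\He_5,\He_7,\He_9$, so it is orthogonal to $Q_1$. Terms of $H$ of odd weight vanish by symmetry, and the term of weight $2$ is $\gamma_3^2/12$. From $\int\He_j^2\phi=j!$ and $\He_3^2=\He_6+9\He_4+18\He_2+6$, we find
\[
\int Q_2^2\phi=\frac{\gamma_4^2}{24}+\frac{5\gamma_3^4}{36},\qquad\int Q_1^2Q_2\phi=\frac{\gamma_3^2\gamma_4}{4}+\frac{5\gamma_3^4}{18},\qquad\int Q_1^4\phi=\frac{31\gamma_3^4}{12}.
\]
The term of weight $4$ is therefore
\[
\int\Big(\frac{Q_2^2}2-\frac{Q_1^2Q_2}2+\frac{Q_1^4}{12}\Big)\phi=\frac{\gamma_4^2-6\gamma_3^2\gamma_4+7\gamma_3^4}{48}.
\]
This agrees with the known formal approximation of negentropy \cite{Comon}.

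\end{document}
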